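\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We prove that every even log-concave measure on $\R^n$ satisfies a Brunn--Minkowski inequality with exponent $c/n^2$ on origin-symmetric star bodies, where $c>0$ is an absolute constant. The sets need not be convex and the potential need not be homogeneous. We also show that the order $n^{-2}$ cannot be improved. More precisely, for $n\ge2$, every norm, and $1\le p<\infty$, the best exponent for the density $e^{-\Vert x\Vert^p}$ on origin-symmetric star bodies equals $\frac{p-1}{pn}+\frac1{n^2}$ up to absolute constant factors. The first term is the exponent found by Aishwarya and Rotem.

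The inequality is deduced from an inequality for relative entropy. The latter can fail for the optimal transport coupling with every positive exponent, and we prove it for a coupling built by localizing the two measures simultaneously.
\end{abstract}

\title[Brunn--Minkowski for symmetric star bodies]{A Brunn--Minkowski inequality of optimal order for symmetric star bodies and even log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\subsection{Dimensional Brunn--Minkowski inequalities}
Let $\nu$ be a log-concave measure on $\R^n$, by which we mean a finite non-zero measure with density $e^{-V}$, where $V:\R^n\to\R\cup\{+\infty\}$ is convex. Given $a>0$ and a class of Borel sets, we say that $\nu$ \emph{admits the exponent $a$} on this class if
\begin{equation}\label{eq:BM}
\nu\big((1-t)K_0+tK_1\big)^a\ge(1-t)\nu(K_0)^a+t\nu(K_1)^a
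\end{equation}
for all $0\le t\le1$ and all $K_0,K_1$ of positive measure in the class. If $a$ is admitted, then so is every smaller exponent. The limiting inequality as $a\to0$ holds for all Borel sets, by the Pr\'ekopa--Leindler inequality. For a positive exponent one must in general restrict the sets.

The most studied case is that of an even measure and origin-symmetric convex bodies. Here the best possible exponent $\frac1n$ was obtained by Eskenazis and Moschidis (\cite{EM}) for the Gaussian measure, after work of Kolesnikov and Livshyts (\cite{KL}), and by Cordero-Erausquin and Rotem (\cite{CR}) for rotation-invariant log-concave measures. The first exponent valid for all even log-concave measures, $n^{-4-o(1)}$, is due to Livshyts (\cite{Liv}). It was raised to $c/(n^3\log n)$ by Eskenazis, Giannopoulos and Tziotziou (\cite{EGT}), and to $c/(n^2\log n)$ by Yang (\cite{Yang}). The last logarithm comes from the Kannan--Lov\'asz--Simonovits (KLS) constant, and is removed by the bound presented in \cite{BKL}. Finally, the preprint \cite{OAI} announces a proof of the logarithmic Brunn--Minkowski conjecture, which by \cite{LMNZ} gives the exponent $\frac1n$ for every even log-concave measure. All of these results are for convex sets.

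\subsection{Symmetric star bodies}
A Borel set $K$ is a \emph{star body} if $\lambda K\subseteq K$ for all $0\le\lambda\le1$. Aishwarya and Rotem discovered that this weak substitute for convexity is enough when the potential is homogeneous.

\begin{thm}[{\cite[Theorem 1.3]{AR}}]\label{thm:AR}
If $V:\R^n\to[0,\infty)$ is convex and $p$-homogeneous with $1<p<\infty$, then the measure with density $e^{-V}$ admits the exponent $\frac{p-1}{pn}$ on star bodies.
\end{thm}

This exponent vanishes as $p\to1$, and without symmetry it has to. Xiong and Yang (\cite{XY}) showed that for $n\ge2$ the density $e^{-|x|}$ admits no positive exponent, even on convex bodies containing the origin. So Theorem \ref{thm:AR} does not extend to all even log-concave measures. It remains to ask whether it does so for origin-symmetric star bodies, and whether the exponent is then still of order $\frac1n$. We show that the first answer is yes and the second is no.

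\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that every even log-concave measure $\nu$ on $\R^n$ admits the exponent $a=c/n^2$ on origin-symmetric star bodies. More generally, \eqref{eq:BM} holds with this exponent whenever $K_0,K_1$ are star bodies, $K_0=-K_0$, and $0<\nu(K_0)\le\nu(K_1)$.
\end{thm}

Write $a(\nu)$ for the supremum of the exponents that $\nu$ admits on origin-symmetric star bodies.

\begin{thm}\label{thm:sharp}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $1\le p<\infty$, let $\Vert\cdot\Vert$ be any norm on $\R^n$, and let $\nu$ have density $e^{-\Vert x\Vert^p}$. Then
\begin{equation}
c\left(\frac{p-1}{pn}+\frac1{n^2}\right)\le a(\nu)\le C\left(\frac{p-1}{pn}+\frac1{n^2}\right).
\end{equation}
\end{thm}

The case $p=1$ shows that Theorem \ref{thm:main} is optimal up to the value of $c$. Theorem \ref{thm:sharp} also says how much symmetry can add to Theorem \ref{thm:AR} for these measures. It adds at most a constant factor when $p\ge1+\frac1n$, and for smaller $p$ it stops the decay of the exponent at order $n^{-2}$. For the single density $e^{-|x|}$, $n\ge2$, the best exponents are now known to be as follows.
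\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & convex bodies & star bodies\\ \hline
containing the origin & $0$ (\cite{XY}) & $0$ (\cite{XY})\\
origin-symmetric & $1/n$ (\cite{CR}) & order $1/n^2$
\end{tabular}
\end{center}
In particular, an argument that gives an exponent of larger order than $n^{-2}$ for all even log-concave measures must use more about the sets than symmetry and star-shapedness. We are not aware of an earlier positive exponent for all even log-concave measures on symmetric star bodies.

\subsection{The entropy inequality}
As in \cite{AR}, the geometric inequality comes from one for the relative entropy $D(\cdot\Vert\nu)$. A function $\psi$ is \emph{radially decreasing} if $\psi(\lambda x)\le\psi(x)$ for all $x$ and all $\lambda\ge1$.

\begin{thm}\label{thm:entropy}
There is an absolute constant $c>0$ such that the following holds with $a=c/n^2$. Let $\nu$ be an even log-concave measure on $\R^n$, and let $\mu_0,\mu_1$ be probability measures with radially decreasing densities with respect to $\nu$. Suppose that $\mu_0$ is even and $D(\mu_1\Vert\nu)\le D(\mu_0\Vert\nu)<\infty$. Then for each $t\in[0,1]$ there is a coupling $(X,Y)$ of $\mu_0$ and $\mu_1$ such that the law $\mu_t$ of $(1-t)X+tY$ satisfies
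\begin{equation}\label{eq:entropy}
e^{-aD(\mu_t\Vert\nu)}\ge(1-t)e^{-aD(\mu_0\Vert\nu)}+te^{-aD(\mu_1\Vert\nu)}.
\end{equation}
\end{thm}

The coupling may depend on $t$. Theorem \ref{thm:AR} was proved with the optimal coupling for the quadratic cost, and a different coupling was used by Aishwarya and Li (\cite{AL}) for the Gaussian measure. In our setting a change of coupling is forced.

\begin{prop}\label{prop:OTfails}
Let $n\ge3$ and let $\nu$ have density $e^{-|x|}$. For every $a>0$ there are origin-symmetric star bodies $K_0,K_1$ such that \eqref{eq:entropy} fails at $t=\frac12$ for the optimal coupling of the normalized restrictions of $\nu$ to $K_0$ and $K_1$.
\end{prop}

Our coupling is produced by a discrete form of Eldan's stochastic localization (\cite{Eld}; see \cite{CE} for localization by linear tilts), applied to $\mu_0$ and $\mu_1$ with the same noise. Driving two measures by a common noise is a known device for such inequalities and their stability. See \cite{Eld}, Lehec (\cite{Leh}), and Eldan and Mikulincer (\cite{EMi}), where an entropy deficit is bounded below by the discrepancy between two covariance processes. The main new point here is the choice of direction. We tilt along an eigenvector, possibly complex, of the non-symmetric covariance matrix between the position and a test vector field. This takes the place of the Poincar\'e inequality, which is central to \cite{Liv,EGT,Yang} and is not available on star bodies. Neither the KLS bound nor the logarithmic Brunn--Minkowski inequality is used.

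Section \ref{sec:overview} contains background, an outline of the proof, and the definition of the localization. In Section \ref{sec:cov} we use it to bound covariances by the entropy deficit. Theorems \ref{thm:entropy} and \ref{thm:main} are proved in Section \ref{sec:main}. The examples behind Theorem \ref{thm:sharp} and Proposition \ref{prop:OTfails} are in Section \ref{sec:examples}.

\subsection*{Notation and conventions}
\begin{itemize}
\item The letters $c,C$ denote positive absolute constants, which may change from line to line. The Euclidean norm is $|\cdot|$ and its unit ball is $B_2^n$.
\item For random vectors $U,W$ in $\R^d$ we write $[U,W]=\E\ip{U-\E U}{W-\E W}$ and $\Var U=[U,U]$. If $U$ has law $\mu$, then $\Var\mu=\Var U$. Since $\Var(U-W)\ge0$,
\begin{equation}\label{eq:polar}
\Var U-\Var W\le2[U,U-W].
\end{equation}
\item If $\nu(K)>0$, then $\nu_K=\nu(\cdot\cap K)/\nu(K)$.
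\item A probability measure on $\R^d$ is called \emph{regular} if it has bounded support and a bounded Lebesgue density.
\end{itemize}

\section{Entropy, localization, and an outline of the proof}\label{sec:overview}

For a probability measure $\mu$ with density $\psi$ with respect to $\nu$, let $D(\mu\Vert\nu)=\int\psi\log\psi\dd\nu$, and let $D(\mu\Vert\nu)=+\infty$ if there is no density. The entropy $h(\mu)$ is minus the relative entropy with respect to Lebesgue measure, and $h(X)$ is the entropy of the law of $X$. For finite $\nu$ we use three standard facts. Relative entropy is weakly lower semicontinuous in $\mu$. It does not increase when both measures are pushed forward by the same map. By Jensen's inequality,
\begin{equation}\label{eq:variational}
e^{-D(\mu\Vert\nu)}\le\nu(K)\quad\text{if }\mu(K)=1,
\end{equation}
with equality for $\mu=\nu_K$. We also need the following theorem of Erbar, Kuwada and Sturm.

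\begin{thm}[\cite{EKS}; see {\cite[Theorem 3.1]{AR}}]\label{thm:EKS}
If $(X,Y)$ is the optimal coupling, for the quadratic cost, of two regular measures on $\R^d$, then for $0\le t\le1$
\[
e^{h((1-t)X+tY)/d}\ge(1-t)e^{h(X)/d}+te^{h(Y)/d}.
\]
\end{thm}

Following \cite{AR}, we write $D(\mu\Vert\nu)=-h(\mu)+\int V\dd\mu$. Inequality \eqref{eq:entropy} asks for a gain over plain convexity of $D$ whenever $D(\mu_0\Vert\nu)>D(\mu_1\Vert\nu)$. If this difference is mostly due to the entropies, then Theorem \ref{thm:EKS} provides the gain. Otherwise it is mostly due to $\Delta=\int V\dd\mu_0-\int V\dd\mu_1$. In \cite{AR} the gain then comes from the Hessian of $V$, about which we know nothing. We obtain it from the entropy instead.

Indeed, if $X$ is symmetric then $\E\nabla V(X)=0$, and for every coupling convexity gives
\[
\Delta\le\E\ip{\nabla V(X)}{X-Y}=[\nabla V(X),X-Y].
\]
We will show that a covariance of this kind is small for some coupling, unless some coupling gains entropy. Since $\nabla V$ can be very large, it must also be truncated, and this is done on the epigraph of $V$.

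From now until the end of Section \ref{sec:main}, fix $t\in(0,1)$.

\begin{definition}
Let $\mu_0,\mu_1$ be regular measures on $\R^d$. For a coupling $\pi$ of $\mu_0,\mu_1$ and $(X,Y)\sim\pi$, set
\[
\df(\pi)=\frac{h((1-t)X+tY)-(1-t)h(X)-th(Y)}{t(1-t)}\in[-\infty,\infty).
\]
The \emph{deficit} of the pair is $\eps=\eps(\mu_0,\mu_1)=\sup_\pi\df(\pi)$.
\end{definition}

The optimal coupling has $\df\ge0$ by Theorem \ref{thm:EKS}, and the supports are bounded, so $0\le\eps<\infty$. Let $m_i$ and $\Sigma_i$ be the barycenter and the covariance matrix of $\mu_i$, and let $\sigma_i(\theta)=\ip{\Sigma_i\theta}{\theta}^{1/2}$. Fix $\eta>0$ such that both supports have diameter at most $1/(4\eta)$.

\begin{definition}
Let $\theta_1,\dots,\theta_l\in\R^d$ have length at most $\eta$. Choose an index $J$ and a sign uniformly and independently, and let $\xi=\pm\theta_J$. The $2l$ outcomes are regarded as distinct, even if some of the vectors coincide. The \emph{splitting} of $(\mu_0,\mu_1)$ along $\theta_1,\dots,\theta_l$ is the random pair
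\[
\dd\mu_i^\xi(x)=\big(1+\ip{x-m_i}{\xi}\big)\dd\mu_i(x),\qquad i=0,1.
\]
Its \emph{gain} is $g=\E(\sigma_0(\xi)-\sigma_1(\xi))^2$.
\end{definition}

Each $\mu_i^\xi$ is a regular probability measure with the same support as $\mu_i$, and $\E\mu_i^\xi=\mu_i$.

\begin{lem}\label{lem:split}
For each outcome $\xi$, let $\pi^\xi$ be a coupling of $\mu_0^\xi,\mu_1^\xi$. Then the coupling $\pi=\E\pi^\xi$ of $\mu_0,\mu_1$ satisfies $\df(\pi)\ge\E\df(\pi^\xi)+g/4$.
\end{lem}

\begin{proof}
We may assume that every $\df(\pi^\xi)$ is finite. Let $(X,Y)$ have conditional law $\pi^\xi$ given $\xi$, and let $Z=(1-t)X+tY$. In terms of the mutual information $I(U;\xi)=h(U)-h(U\mid\xi)$,
\[
t(1-t)\big(\df(\pi)-\E\df(\pi^\xi)\big)=I(Z;\xi)-(1-t)I(X;\xi)-tI(Y;\xi).
\]
Put $A_0=\ip{X-m_0}{\xi}$ and $A_1=\ip{Y-m_1}{\xi}$, so that $|A_i|\le\frac14$. Given $X=x$, the outcome $\xi$ has probability $(1+\ip{x-m_0}{\xi})/(2l)$. Hence $I(X;\xi)=\E\log(1+A_0)$, and likewise $I(Y;\xi)=\E\log(1+A_1)$.

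For each value $z$ of $Z$, the numbers $(1+\ip{z-\E Z}{\xi})/(2l)$ form a probability distribution on the outcomes. The conditional law of $\xi$ has non-negative relative entropy with respect to it, so
\[
I(Z;\xi)\ge\E\log\big(1+(1-t)A_0+tA_1\big).
\]
The function $\log(1+s)+s^2/4$ is concave on $[-\frac14,\frac14]$. Therefore
\[
\df(\pi)-\E\df(\pi^\xi)\ge\tfrac14\E(A_0-A_1)^2.
\]
Conditionally on $J=j$ alone, $X$ and $Y$ still have laws $\mu_0$ and $\mu_1$. The triangle inequality in $L^2$ then gives $\E[(A_0-A_1)^2\mid J=j]\ge(\sigma_0(\theta_j)-\sigma_1(\theta_j))^2$.
\end{proof}

A \emph{localization} of $(\mu_0,\mu_1)$ is a finite sequence of splittings, each applied to the result of the previous one, along vectors that may depend on the previous outcomes. Splitting along the zero vector changes nothing, and we call such a step \emph{trivial}. The underlying probability space is finite, and the same $\eta$ serves at every step.

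We denote the number of steps by $N$. A subscript $k$ refers to the pair obtained after $k$ steps and to the splitting applied to it, and $\mathcal F_k$ is generated by the first $k$ outcomes. A superscript $\omega$ refers to the final pair $(\mu_0^\omega,\mu_1^\omega)$. Iterating Lemma \ref{lem:split}, we get for arbitrary couplings $\pi^\omega$ of the final pairs
\begin{equation}\label{eq:iterate}
\df(\E\pi^\omega)\ge\E\df(\pi^\omega)+\frac14\E\sum_{k<N}g_k.
\end{equation}
Taking the supremum over the $\pi^\omega$ shows that
\begin{equation}\label{eq:budget}
\E\sum_{k<N}g_k\le4\eps\qquad\text{and}\qquad\E\eps^\omega\le\eps.
\end{equation}

\section{Covariance estimates from the entropy deficit}\label{sec:cov}

In this section $\mu_0,\mu_1$ are arbitrary regular measures on $\R^d$, with deficit $\eps$. For a bounded Borel vector field $f$ on the support of $\mu_0$, define
\[
M=\int f\dd\mu_0,\qquad H=\int f(x)(x-m_0)^T\dd\mu_0(x),\qquad P(f)=\tr H.
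\]
Thus $P(f)=[f(X),X]$ for $X\sim\mu_0$. Given a localization, we also set
\[
B(f)=[M^\omega,m_0^\omega-m_1^\omega].
\]
Both $P$ and $B$ are linear in $f$. If $\pi=\E\pi^\omega$, the law of total covariance reads
\begin{equation}\label{eq:total}
[f(X),X-Y]_\pi=B(f)+\E\,[f(X),X-Y]_{\pi^\omega},
\end{equation}
where the subscript indicates the law of $(X,Y)$. For the product couplings $\pi^\omega=\mu_0^\omega\otimes\mu_1^\omega$, the last term is $\E P^\omega(f)$.

A splitting changes $M$ by $H\xi$ and $m_i$ by $\Sigma_i\xi$. By the orthogonality of martingale increments,
\begin{equation}\label{eq:B}
B(f)=\E\sum_{k<N}\ip{H_k\xi_k}{(\Sigma_{0,k}-\Sigma_{1,k})\xi_k}.
\end{equation}
Since $P(f)=\int\ip{f(x)}{x}\dd\mu_0-\ip{M}{m_0}$, a single splitting also satisfies
\begin{equation}\label{eq:drop}
P(f)-\E P^\xi(f)=\E\ip{H\xi}{\Sigma_0\xi}.
\end{equation}
The idea of the next proposition is to choose $\xi$ so that each term of \eqref{eq:B} is paid for by the gain and by the decrease of $P$.

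\begin{prop}\label{prop:eigen}
Let $\varphi\ge0$ be a bounded Borel function such that $|\ip{f(x)}{x'}|\le\varphi(x)\varphi(x')$ for all $x,x'$ in the support of $\mu_0$. For every $\rho>0$ there is a localization with
\[
\E P^\omega(f)\le\rho\qquad\text{and}\qquad B(f)\le16\Big(\eps\int\varphi^4\dd\mu_0\Big)^{1/2}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: the splitting.} We describe one step, with all notation referring to the current pair, and write $P=P(f)$. If $P\le\rho/2$, make a trivial step and put $\alpha=0$. Otherwise $H$ has an eigenvalue $\lambda=\alpha+i\alpha'$ with $\alpha>\rho/(2d)$. Let $\zeta=\zeta_1+i\zeta_2$ be a corresponding unit eigenvector, and split along $\eta\zeta_1,\eta\zeta_2$.

We have $H\zeta_1=\alpha\zeta_1-\alpha'\zeta_2$ and $H\zeta_2=\alpha'\zeta_1+\alpha\zeta_2$. For a symmetric matrix $\Sigma$ the terms containing $\alpha'$ cancel, and
\[
\E\ip{H\xi}{\Sigma\xi}=\alpha\,\E\ip{\xi}{\Sigma\xi}.
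\]
By \eqref{eq:drop}, the expected decrease of $P$ is $r=\alpha\,\E\sigma_0(\xi)^2\ge0$. Moreover,
\begin{align*}
\E\ip{H\xi}{(\Sigma_0-\Sigma_1)\xi}&=\alpha\,\E\big(\sigma_0(\xi)^2-\sigma_1(\xi)^2\big)\\
&\le2\alpha\,\E\,\sigma_0(\xi)\big(\sigma_0(\xi)-\sigma_1(\xi)\big)\le2\sqrt{\alpha rg}.
\end{align*}
After any number $N$ of steps, \eqref{eq:B}, \eqref{eq:budget} and Cauchy--Schwarz give
\begin{equation}\label{eq:Bfirst}
B(f)\le4\Big(\eps\,\E\sum_{k<N}\alpha_kr_k\Big)^{1/2}.
\end{equation}

\emph{Step 2: the size of the eigenvalue.} Let $S=\int\varphi^2\dd\mu_0$, again for the current pair. We claim that
\begin{equation}\label{eq:S}
|P|\le2S\qquad\text{and}\qquad\alpha\le2S.
\end{equation}
The kernel $\Gamma(x',x)=\ip{x'-m_0}{f(x)}$ satisfies $|\Gamma(x',x)|\le\varphi(x)\big(\varphi(x')+\int\varphi\dd\mu_0\big)$. As $P=\int\Gamma(x,x)\dd\mu_0$, the first bound follows. It also follows that $\Gamma$ has norm at most $2S$ in $L^2(\mu_0\otimes\mu_0)$.

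At a non-trivial step, let $\ell(x)=(x-m_0)^T\zeta$. The equation $H\zeta=\lambda\zeta$ says that $\int f\ell\dd\mu_0=\lambda\zeta\ne0$. Hence $\ell\ne0$ in $L^2(\mu_0)$, and
\[
\int\Gamma(x',x)\ell(x)\dd\mu_0(x)=\lambda\ell(x').
\]
Thus $|\lambda|\le2S$, which proves \eqref{eq:S}.

\emph{Step 3: summation.} We use the standard energy argument for increasing processes. The sequence $S_k$ is a martingale, and $r_k$ is $\mathcal F_k$-measurable. Let $R=\sum_{k<N}r_k$ and
\[
Q=\E\sum_{k<N}r_kS_k=\E(RS_N).
\]
By \eqref{eq:S},
\begin{equation}\label{eq:future}
\E\Big[\sum_{k\le j<N}r_j\Bigm|\mathcal F_k\Big]=P_k-\E[P_N\mid\mathcal F_k]\le4S_k.
\end{equation}
Therefore $\E R^2\le2\,\E\sum_kr_k\sum_{j\ge k}r_j\le8Q$. With $\mu_0$ denoting the initial measure again,
\[
Q^2\le\E R^2\cdot\E S_N^2\le8Q\int\varphi^4\dd\mu_0.
\]
So $\E\sum\alpha_kr_k\le2Q\le16\int\varphi^4\dd\mu_0$, and \eqref{eq:Bfirst} gives the bound on $B(f)$ for every $N$.

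\emph{Step 4: the choice of $N$.} Let $L>0$ be a bound for $|f|$. Then $|H\theta|\le L\sigma_0(\theta)$ for all $\theta$, at every stage. At a non-trivial step $\E|H\xi|^2=\eta^2|\lambda|^2/2$, so
\[
r\ge\frac{\eta^2\alpha^3}{2L^2}\ge r_*:=\frac{\eta^2\rho^3}{16d^3L^2}.
\]
If $P_N>\rho/2$, then all $N$ steps were non-trivial and $R\ge Nr_*$. By \eqref{eq:future} with $k=0$, this has probability at most $4S_0/(Nr_*)$. Since $P_N\le2\sup\varphi^2$, we get $\E P_N\le\rho$ for large $N$.
\end{proof}

A first consequence is that a small deficit forces the variances to be close. For convex bodies, comparisons of this type go back to Eldan and Klartag (\cite{EK}).

\begin{cor}\label{cor:var}
Let $\kappa=\int|x|^4\dd(\mu_0+\mu_1)$. Then $|\Var\mu_0-\Var\mu_1|\le32\sqrt{\eps\kappa}$. Moreover, every localization satisfies $\E|\Var\mu_0^\omega-\Var\mu_1^\omega|\le32\sqrt{\eps\kappa}$.
\end{cor}

\begin{proof}
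Apply Proposition \ref{prop:eigen} with $f(x)=x$ and $\varphi(x)=|x|$, and use product couplings in \eqref{eq:total}. This gives a coupling with $[X,X-Y]\le16\sqrt{\eps\kappa}+\rho$. By \eqref{eq:polar}, letting $\rho\to0$, we get $\Var\mu_0-\Var\mu_1\le32\sqrt{\eps\kappa}$. Exchanging $\mu_0$ with $\mu_1$ and $t$ with $1-t$ does not change $\eps$, and gives the opposite bound. For the second statement, apply the first to each final pair, and use Cauchy--Schwarz with $\E\eps^\omega\le\eps$ and $\E\kappa^\omega=\kappa$.
\end{proof}

Product couplings may have negative $\df$. When this matters we finish with the following Euclidean estimate instead.

\begin{prop}\label{prop:euclid}
Suppose $|f|\le L$. For every $\rho>0$ there is a coupling $\pi$ of $\mu_0,\mu_1$ with $\df(\pi)\ge0$ and
\[
[f(X),X-Y]_\pi\le4L\big(\eps\,(\Var\mu_0+\Var\mu_1)\big)^{1/2}+\rho.
\]
\end{prop}

\begin{proof}
At each step, let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $(H+H^T)/2$, with eigenvalues $\lambda_j$, and split along $\eta e_1,\dots,\eta e_d$. With $\tau=\eta^2/d$ we have $\E\xi\xi^T=\tau I$ and $g=\tau\sum_j(\sigma_0(e_j)-\sigma_1(e_j))^2$.

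Let $v=\tr\Sigma_0+\tr\Sigma_1$, and let $s$ be the larger of the operator norms of $\Sigma_0$ and $\Sigma_1$. The expected decrease of $v$ is
\begin{equation}\label{eq:vdrop}
r=\E|\Sigma_0\xi|^2+\E|\Sigma_1\xi|^2=\tau(\tr\Sigma_0^2+\tr\Sigma_1^2)\ge\tau\max\Big\{s^2,\frac{v^2}{2d}\Big\}.
\end{equation}
By Cauchy--Schwarz, the $j$-th row of $H$ has squared length at most $s\int f_j^2\dd\mu_0$. Hence $\sum_j\lambda_j^2\le\Vert H\Vert_{HS}^2\le L^2s$. Since $\Sigma_0-\Sigma_1$ is symmetric and $\sigma_0(e_j)+\sigma_1(e_j)\le2\sqrt s$,
\[
\E\ip{H\xi}{(\Sigma_0-\Sigma_1)\xi}=\tau\sum_j\lambda_j\big(\sigma_0(e_j)^2-\sigma_1(e_j)^2\big)\le2Ls\sqrt{\tau g}\le2L\sqrt{rg}.
\]
As $\E\sum r_k\le v_0$, it follows from \eqref{eq:B} and \eqref{eq:budget} that $B(f)\le4L\sqrt{\eps v_0}$ for every $N$.

By \eqref{eq:vdrop}, $\E v_k-\E v_{k+1}\ge\tau(\E v_k)^2/(2d)$, so $\E v_N\to0$. Let $\pi^\omega$ be the optimal coupling of the final pair and $\pi=\E\pi^\omega$. Then $\df(\pi)\ge0$ by \eqref{eq:iterate}. The last term of \eqref{eq:total} is at most $L\sqrt{2\E v_N}$, which is at most $\rho$ for large $N$.
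\end{proof}

\section{The entropy inequality for even log-concave measures}\label{sec:main}

Let $\nu$ be an even log-concave measure with density $e^{-V}$. Changing $V$ on a null set, we assume that it is lower semicontinuous. Our inequalities are unaffected when $\nu$ is multiplied by a constant, so we also assume $V(0)=0$. Then $V\ge0$, and $\{V\le s\}$ is an origin-symmetric convex body for every $s>0$.

Star-shapedness enters only through the next lemma. Its first part is \cite[Lemma 3.8]{AR}, which builds on \cite{KL}. We include a proof because it gives the second part as well.

\begin{lem}\label{lem:moments}
If the law of $X$ has a radially decreasing density $\psi$ with respect to $\nu$, then
\[
\E V(X)\le\E\ip{\nabla V(X)}{X}\le n\qquad\text{and}\qquad\E V(X)^4\le Cn^4.
\]
\end{lem}

\begin{proof}
For $0<\lambda<1$,
\[
\E e^{V(X)-V(\lambda X)}\le\int\psi(x)e^{-V(\lambda x)}\dd x=\lambda^{-n}\int\psi(y/\lambda)\dd\nu(y)\le\lambda^{-n}.
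\]
By Jensen's inequality, $\E[V(X)-V(\lambda X)]\le n\log(1/\lambda)$. Divide by $1-\lambda$ and let $\lambda\to1$. Since $V$ is almost surely differentiable at $X$, Fatou's lemma gives $\E\ip{\nabla V(X)}{X}\le n$. Convexity gives $0\le V(x)\le\ip{\nabla V(x)}{x}$. Finally $V(x/2)\le V(x)/2$, so the case $\lambda=\frac12$ yields $\E e^{V(X)/2}\le2^n$. Hence $\E e^{V(X)/(2n)}\le2$, which bounds the fourth moment.
\end{proof}

For $\mu_0,\mu_1$ of finite relative entropy, define
\[
\Lambda=\sup\big\{(1-t)D(\mu_0\Vert\nu)+tD(\mu_1\Vert\nu)-D(\mu_t\Vert\nu)\big\},
\]
where $\mu_t$ is the law of $(1-t)X+tY$ and the supremum is over all couplings. We first work under the following assumption.
\begin{itemize}
\item[($*$)] The measure $\mu_0$ is even. The densities of $\mu_0$ and $\mu_1$ with respect to $\nu$ are radially decreasing and bounded, and vanish outside a sublevel set of $V$.
\end{itemize}
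Such measures are regular. Put
\[
\delta=D(\mu_0\Vert\nu)-D(\mu_1\Vert\nu),\qquad\Delta=\int V\dd\mu_0-\int V\dd\mu_1,
\]
so that $h(\mu_1)-h(\mu_0)=\delta-\Delta$. Let $F(s)=\log(1-t+te^s)-ts$, a convex function with $F(0)=F'(0)=0$. Theorem \ref{thm:EKS} and the convexity of $V$ give
\begin{equation}\label{eq:entropygain}
\Lambda\ge nF\Big(\frac{\delta-\Delta}{n}\Big)\ge0.
\end{equation}
The main step is the corresponding estimate for $\Delta$.

\begin{prop}\label{prop:potential}
Under \textup{($*$)}, we have $\displaystyle\Delta\le Cn\Big(\frac{\Lambda}{t(1-t)}\Big)^{1/2}$.
\end{prop}

\begin{proof}
We may assume $\Delta>0$. Fix $\beta>\Lambda/(t(1-t))$. It suffices to show that $\Delta\le Cn\sqrt\beta$.

\emph{Step 1: position and truncation.} The statement is invariant under invertible linear maps, followed by the normalization $V(0)=0$. By John's theorem we may assume
\[
n^{-1/2}B_2^n\subseteq\{V\le n\}\subseteq B_2^n.
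\]
Convexity then gives $|x|\le1+V(x)/n$ for all $x$.

As in \cite{Liv,EGT,Yang}, we single out a set on which the gradient is controlled. Let $G$ be the set of points where $V$ is differentiable and $\ip{\nabla V(x)}{x}\le2n$. It is origin-symmetric, and $\mu_0(G)\ge\frac12$ by Lemma \ref{lem:moments} and Markov's inequality. For $x\in G$ and any $y$, convexity gives $\ip{\nabla V(x)}{y}\le V(y)-V(x)+2n$. Since $V$ is even and non-negative,
\begin{equation}\label{eq:grad}
|\ip{\nabla V(x)}{y}|\le2n+V(y),\qquad\text{and hence}\qquad|\nabla V(x)|\le3n^{3/2}.
\end{equation}

\emph{Step 2: lifting to the epigraph.} For $\hat x=(x,u)\in\R^{n+1}$, let $w(\hat x)=nu-V(x)$. This function is concave. On the closed convex set $\Omega=\{w\ge0\}$ we have $u\ge0$ and $|\hat x|\le2(1+u)$.

Let $\hat\nu$ have density $nw(\hat x)e^{-nu}$ on $\Omega$. In the coordinates $(x,w)$, it is the product of $\nu$ and the probability measure $we^{-w}\dd w$ on $[0,\infty)$. In the same coordinates, let $\hat\mu_i$ be the product of $\mu_i$ and this probability measure conditioned on $[0,T]$. Then $\hat\mu_0,\hat\mu_1$ are regular measures on $\R^{n+1}$, supported in $\Omega$, and
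\[
D(\hat\mu_i\Vert\hat\nu)=D(\mu_i\Vert\nu)+\gamma_T,\qquad\gamma_T=-\log\int_0^Twe^{-w}\dd w.
\]
Choose $T$ so large that $\Lambda+\gamma_T\le t(1-t)\beta$. Conditioning on $[0,T]$ only decreases the moments of $w$. Using Lemma \ref{lem:moments} for the last bound, we have
\begin{equation}\label{eq:liftmoments}
\int w\dd\hat\mu_i\le2,\qquad\int w^2\dd\hat\mu_i\le6,\qquad\int(1+u)^4\dd\hat\mu_i\le C.
\end{equation}

For a coupling $\pi$ of $\hat\mu_0,\hat\mu_1$, let $(\hat X,\hat Y)\sim\pi$, and write $W_0=w(\hat X)$, $W_1=w(\hat Y)$. Let $\hat\mu_t$ be the law of $\hat Z=(1-t)\hat X+t\hat Y$. Projecting to $\R^n$ does not increase $D(\hat\mu_t\Vert\hat\nu)$, so
\[
(1-t)D(\hat\mu_0\Vert\hat\nu)+tD(\hat\mu_1\Vert\hat\nu)-D(\hat\mu_t\Vert\hat\nu)\le\Lambda+\gamma_T\le t(1-t)\beta.
\]
If $\df(\pi)>-\infty$, the left side equals
\[
t(1-t)\df(\pi)+\E\big[\log w(\hat Z)-(1-t)\log W_0-t\log W_1\big],
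\]
because the terms linear in $u$ cancel. Now $w(\hat Z)\ge(1-t)W_0+tW_1$, and the second derivative of $\log$ is at most $-\max(W_0,W_1)^{-2}$ between $W_0$ and $W_1$. Hence
\[
\df(\pi)+\frac12\,\E\frac{(W_0-W_1)^2}{\max(W_0,W_1)^2}\le\beta.
\]
In particular $\eps(\hat\mu_0,\hat\mu_1)\le\beta$. By \eqref{eq:liftmoments} and Cauchy--Schwarz, we also have
\begin{equation}\label{eq:depth}
\E|W_0-W_1|\le
\begin{cases}
4&\text{for every }\pi,\\
5\sqrt\beta&\text{if }\df(\pi)\ge0.
\end{cases}
\end{equation}

\emph{Step 3: the test field.} Define $f(\hat x)=\ind_G(x)\,(\nabla V(x),-n)$. By \eqref{eq:grad}, $|f|\le4n^{3/2}$. For $\hat x=(x,u)$ and $\hat y=(y,u')$ in $\Omega$, the inequality $\ip{\nabla V(x)}{x-y}\ge V(x)-V(y)$ gives
\begin{equation}\label{eq:normal}
\ip{f(\hat x)}{\hat x-\hat y}\ge\ind_G(x)\big(w(\hat y)-w(\hat x)\big).
\end{equation}
Since $\mu_0$ is even and $\ind_G\nabla V$ is odd, $\int f\dd\hat\mu_0=(0,-n\mu_0(G))$. This is the only use of the symmetry of $\mu_0$. The last coordinate of $\E\hat X-\E\hat Y$ is $\Delta/n$. Thus for every coupling $\pi$,
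\[
[f(\hat X),\hat X-\hat Y]_\pi=\E\ip{f(\hat X)}{\hat X-\hat Y}+\mu_0(G)\Delta,
\]
and \eqref{eq:normal} yields
\begin{equation}\label{eq:Delta}
\frac\Delta2\le[f(\hat X),\hat X-\hat Y]_\pi+\E|W_0-W_1|.
\end{equation}

\emph{Step 4: localization.} We add a multiple of the identity to $f$, in order to make the final measures small. Let $q=f+n\,\mathrm{id}$. For $\hat x,\hat y\in\Omega$ as above, \eqref{eq:grad} gives
\[
|\ip{q(\hat x)}{\hat y}|\le2n+V(y)+nu'+n|\hat x||\hat y|\le6n(1+u)(1+u').
\]
Apply Proposition \ref{prop:eigen} to $(\hat\mu_0,\hat\mu_1)$ and $q$, with $\varphi=\sqrt{6n}\,(1+u)$ and $\rho=1$. By \eqref{eq:liftmoments}, the resulting localization satisfies
\begin{equation}\label{eq:loc}
\E P^\omega(f)+n\,\E\Var\hat\mu_0^\omega\le1,\qquad B(f)+nB(\mathrm{id})\le Cn\sqrt\beta.
\end{equation}
The fourth moments in Corollary \ref{cor:var} are bounded by an absolute constant, again by \eqref{eq:liftmoments}. So \eqref{eq:polar} and the law of total variance give
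\begin{align*}
2B(\mathrm{id})&\ge\Var m_0^\omega-\Var m_1^\omega\\
&=(\Var\hat\mu_0-\Var\hat\mu_1)-\E(\Var\hat\mu_0^\omega-\Var\hat\mu_1^\omega)\ge-C\sqrt\beta.
\end{align*}
Consequently
\begin{equation}\label{eq:Bf}
B(f)\le Cn\sqrt\beta.
\end{equation}

Next, integrate \eqref{eq:normal} against $\hat\mu_0^\omega\otimes\hat\mu_0^\omega$. This gives $P^\omega(f)\ge-\int w\dd\hat\mu_0^\omega$, so $\E P^\omega(f)\ge-2$. By \eqref{eq:loc}, $\E\Var\hat\mu_0^\omega\le3/n$. Writing $v^\omega=\Var\hat\mu_0^\omega+\Var\hat\mu_1^\omega$ and using Corollary \ref{cor:var} once more,
\begin{equation}\label{eq:small}
\E v^\omega\le\frac6n+C\sqrt\beta.
\end{equation}

\emph{Step 5: coupling the final pairs.} Suppose first that $\beta\ge n^{-2}$. Take $\pi=\E(\hat\mu_0^\omega\otimes\hat\mu_1^\omega)$. By \eqref{eq:Delta}, \eqref{eq:total}, \eqref{eq:depth}, \eqref{eq:loc} and \eqref{eq:Bf},
\[
\frac\Delta2\le B(f)+\E P^\omega(f)+4\le Cn\sqrt\beta+5\le(C+5)n\sqrt\beta.
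\]

Suppose now that $\beta<n^{-2}$, so that $\E v^\omega\le C/n$ by \eqref{eq:small}. Given $\rho>0$, apply Proposition \ref{prop:euclid} to $f$ and to each final pair, with $L=4n^{3/2}$. Call the resulting couplings $\pi^\omega$. Then $\pi=\E\pi^\omega$ has $\df(\pi)\ge0$ by \eqref{eq:iterate}, and $\E\eps^\omega\le\beta$ by \eqref{eq:budget}. Hence \eqref{eq:Delta}, \eqref{eq:total}, \eqref{eq:depth} and \eqref{eq:Bf} give
\[
\frac\Delta2\le B(f)+16n^{3/2}\big(\E\eps^\omega\cdot\E v^\omega\big)^{1/2}+\rho+5\sqrt\beta\le Cn\sqrt\beta+\rho.
\]
Letting $\rho\to0$ completes the proof.
\end{proof}

We now combine the two sources of gain.

\begin{lem}\label{lem:combine}
There is an absolute constant $c>0$ such that, under \textup{($*$)} and with $a=c/n^2$, we have $\Lambda\ge\frac1aF(a\delta_+)$, where $\delta_+=\max(\delta,0)$.
\end{lem}

\begin{proof}
By \eqref{eq:entropygain} we may assume $\delta>0$. Let $C_0$ be the constant in Proposition \ref{prop:potential}, and take $c=\min\{1/48,1/(8C_0^2)\}$. On $[0,1]$ the derivative $F''(s)=t(1-t)e^s/(1-t+te^s)^2$ lies between $t(1-t)/e$ and $e\,t(1-t)$. Hence
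\[
\tfrac16t(1-t)s^2\le F(s)\le2t(1-t)s^2,\qquad0\le s\le1.
\]
For $0\le s\le2n$ this gives
\begin{equation}\label{eq:compare}
\frac1aF(as)\le2t(1-t)as^2\le\frac{t(1-t)s^2}{24n}\le nF\Big(\frac s{2n}\Big).
\end{equation}

Let $\delta\le2n$. If $\Delta\le\delta/2$, the claim follows from \eqref{eq:entropygain} and \eqref{eq:compare}, since $F$ increases on $[0,\infty)$. If $\Delta>\delta/2$, Proposition \ref{prop:potential} gives
\[
\Lambda\ge\frac{t(1-t)\delta^2}{4C_0^2n^2}\ge2t(1-t)a\delta^2\ge\frac1aF(a\delta).
\]

Let $\delta>2n$. By Lemma \ref{lem:moments} we have $\Delta\le n$, so $\Lambda\ge nF((\delta-n)/n)$. The function $s\mapsto nF((s-n)/n)-\frac1aF(as)$ is non-negative at $s=2n$ by \eqref{eq:compare}. It is non-decreasing for $s\ge2n$, because $F'$ is increasing and $(s-n)/n\ge s/(2n)\ge as$ there. So it is non-negative at $s=\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
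The cases $t=0,1$ are trivial. Let $\psi_i=\mathrm d\mu_i/\mathrm d\nu$, and for large $k$ let $\mu_i^{(k)}$ be the probability measure whose density with respect to $\nu$ is proportional to $\min(\psi_i,k)\ind_{\{V\le k\}}$. These measures satisfy ($*$) and converge to $\mu_i$ in total variation. Since $\nu$ is finite, dominated convergence gives $D(\mu_i^{(k)}\Vert\nu)\to D(\mu_i\Vert\nu)$.

Choose couplings of $\mu_0^{(k)},\mu_1^{(k)}$ that attain the corresponding supremum $\Lambda$ up to $1/k$. They form a tight sequence, and any weak limit point is a coupling of $\mu_0,\mu_1$. By Lemma \ref{lem:combine} and lower semicontinuity, this coupling satisfies
\[
D(\mu_t\Vert\nu)\le(1-t)D(\mu_0\Vert\nu)+tD(\mu_1\Vert\nu)-\frac1aF(a\delta),
\]
where $\delta=D(\mu_0\Vert\nu)-D(\mu_1\Vert\nu)\ge0$. The right side equals $D(\mu_0\Vert\nu)-\frac1a\log(1-t+te^{a\delta})$, so this is \eqref{eq:entropy}.
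\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $K_0=-K_0$ and $0<\nu(K_0)\le\nu(K_1)$. The measures $\mu_i=\nu_{K_i}$ satisfy the hypotheses of Theorem \ref{thm:entropy}. The measure $\mu_t$ is concentrated on $(1-t)K_0+tK_1$, which is analytic and hence measurable. Now \eqref{eq:entropy} and \eqref{eq:variational} give \eqref{eq:BM}. If both sets are origin-symmetric, we may label them so that $\nu(K_0)\le\nu(K_1)$.
\end{proof}

\section{Examples and optimality}\label{sec:examples}

Both examples are built from thin cones. One-sided cones were used to bound exponents from above by Nayar and Tkocz (\cite{NT}) and by Xiong and Yang (\cite{XY}). The difficulty in the symmetric setting is that the two halves of a double cone interact under Minkowski addition. We limit this interaction by averaging a double cone with a short cylinder.

Write $k=n-1$, and let $V$ be finite and convex. Given $z\in\R^n\setminus\{0\}$, identify $z^\perp$ with $\R^k$, and define $S_r:\R\times\R^k\to\R^n$ by $S_r(s,y)=sz+ry$. For every bounded Borel set $A$, dominated convergence gives
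\begin{equation}\label{eq:thin}
\lim_{r\to0}\frac{\nu(S_rA)}{|z|\,r^k}=\int_Ae^{-V(sz)}\dd s\dd y.
\end{equation}
The maps $S_r$ preserve Minkowski averages, symmetry and star-shapedness.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Theorems \ref{thm:AR} and \ref{thm:main}, $a(\nu)\ge\max\{\frac{p-1}{pn},\frac c{n^2}\}$. This gives the lower bound.

For the upper bound, suppose that $\nu$ admits the exponent $a>0$ on origin-symmetric star bodies. Taking the balls $rB_2^n$ and $3rB_2^n$ and letting $r\to0$ gives $2^{na}\ge(1+3^{na})/2$. So $a\le\frac1n$, which settles the case $p\ge2$.

Let $1\le p\le2$. Choose $z$ with $\Vert z\Vert^p=N:=k/4$, so that $V(sz)=N|s|^p$. Consider the origin-symmetric star bodies
\[
A_0=\{(s,y):|s|\le1,\ |y|\le|s|\},\qquad A_1=\{(s,y):|s|\le1/k,\ |y|\le1\}.
\]
Put $b=\frac12(1+\frac1k)\in[\frac12,1]$. If $(s,y)$ is the midpoint of $(s_0,y_0)\in A_0$ and a point of $A_1$, then $|s|\le b$ and $|s_0|\le2|s|+\frac1k$. Hence $|y|\le\frac12(|s_0|+1)\le|s|+b$.

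Let $I_0,I_1,I_{1/2}$ be the right side of \eqref{eq:thin} for $A_0$, $A_1$ and $\frac12(A_0+A_1)$, each divided by twice the volume of $B_2^k$. Then
\[
I_0=\int_0^1s^ke^{-Ns^p}\dd s\ge\frac{e^{-N}}{2k},\qquad I_1=\int_0^{1/k}e^{-Ns^p}\dd s\ge\frac{e^{-1/4}}{k}\ge\frac1{2k},
\]
and
\[
I_{1/2}\le\int_0^b(s+b)^ke^{-Ns^p}\dd s\le\int_0^be^{k(s+b-1)-Ns^p}\dd s.
\]
The last exponent has derivative at least $k-2N=k/2$ on $[0,1]$. Its value at $s=b$ is $1-Nb^p\le1-2^{-p}N$. Therefore
\[
I_{1/2}\le\frac2k\,e^{1-2^{-p}N}.
\]

Apply \eqref{eq:BM} to $S_rA_0$ and $S_rA_1$ with $t=\frac12$, and let $r\to0$. We obtain
\[
I_{1/2}\ge\Big(\frac{I_0^a+I_1^a}2\Big)^{1/a}\ge\frac{e^{-N/2}}{2k}\cosh\Big(\frac{aN}2\Big)^{1/a}.
\]
Comparing the two bounds,
\[
\frac1a\log\cosh\frac{aN}2\le\log(4e)+N\Big(\frac12-\frac1{2^p}\Big)\le3+\frac{N(p-1)}2.
\]
Since $aN/2\le1$ and $\log\cosh s\ge s^2/3$ on $[0,1]$, the left side is at least $aN^2/12$. Thus
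\[
a\le\frac{576}{(n-1)^2}+\frac{24(p-1)}{n-1}\le C\Big(\frac1{n^2}+\frac{p-1}{pn}\Big).\qedhere
\]
\end{proof}

\begin{rem}
For $p=1$, the logarithms of the measures of the two sets above differ by an amount of order $n$. Yet the measure of their Minkowski average exceeds the geometric mean of their measures only by a bounded factor. An exponent of order $\frac1n$ would require this factor to be exponential in $n$.
\end{rem}

We finish by showing that optimal transport cannot prove Theorem \ref{thm:entropy}. The reason is that it moves the two halves of a double cone separately, and so gains nothing from symmetry.

\begin{proof}[Proof of Proposition \ref{prop:OTfails}]
Let $z$ be the first coordinate vector, so that $S_r(s,y)=(s,ry)$. For $b\ge0$ and $R>0$, let
\[
A_b=\{(s,y):0\le s\le R,\ |y|\le s+b\}.
\]
These sets are convex and contain the origin, and $\frac12(A_0+A_{2b})\subseteq A_b$. As $R\to\infty$, the right side of \eqref{eq:thin} for $A_b$ tends to a dimensional constant times
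\[
\Phi(b)=\frac1{k!}\int_0^\infty(s+b)^ke^{-s}\dd s=\sum_{j=0}^k\frac{b^j}{j!}.
\]
Since $k\ge2$, we have $\Phi(b)=e^b+O(b^3)$, and so $(\Phi^a)''(0)=a^2>0$. Hence $\Phi(b)^a<\frac12(\Phi(0)^a+\Phi(2b)^a)$ for some small $b>0$. Taking $R$ large and then $r$ small, the sets $L_0=S_rA_0$, $L_1=S_rA_{2b}$ and $L=S_rA_b$ satisfy
\begin{equation}\label{eq:onesided}
\nu(L)^a<\tfrac12\nu(L_0)^a+\tfrac12\nu(L_1)^a.
\end{equation}

Let $\iota(s,y)=(-s,y)$, and let $K_i=L_i\cup\iota L_i=L_i\cup(-L_i)$. These are origin-symmetric star bodies with $\nu(K_i)=2\nu(L_i)$. Let $\pi$ be the optimal coupling of $\nu_{L_0}$ and $\nu_{L_1}$. The average of $\pi$ and its image under $(\iota,\iota)$ is a coupling of $\nu_{K_0}$ and $\nu_{K_1}$ with the same cost. It is the optimal one, because the $1$-Lipschitz map $(s,y)\mapsto(|s|,y)$ turns any coupling of $\nu_{K_0},\nu_{K_1}$ into a coupling of $\nu_{L_0},\nu_{L_1}$ without increasing the cost.

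The corresponding measure $\mu_{1/2}$ is concentrated on $L\cup\iota L$. By \eqref{eq:variational}, $e^{-D(\mu_{1/2}\Vert\nu)}\le2\nu(L)$, whereas $e^{-D(\nu_{K_i}\Vert\nu)}=2\nu(L_i)$. So \eqref{eq:onesided} shows that \eqref{eq:entropy} fails.
\end{proof}

\end{document}
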